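\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\umax}{u_{\rm max}}
\newcommand{\ab}{\bar a}
\newcommand{\sh}{\hat\sigma}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\LARGE \bf
The price of model-free fast charging of battery packs\\
under temperature constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much time must be lost when a battery pack is charged once, without a model, and within its current, voltage, and temperature limits. For $p$ cells with Joule heating whose minimum charging time is known up to a factor $\kappa$, the best worst-case ratio between the model-free and the minimum charging time is $(\frac14+o(1))\ln(p\kappa)$. This ratio is attained by riding a single measurable constraint in place of all the temperature constraints. The resistances, their dependence on the state of charge, the cooling, the heat exchange between cells, and the electrical dynamics are all unknown. The ideal bang-ride protocol, which earlier model-free methods aim to learn, has an unbounded ratio.
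\end{abstract}

\section{INTRODUCTION}
The speed at which a lithium-ion battery pack can be charged is limited by its voltages and by the temperatures of its cells~\cite{review}. The fastest admissible protocol can be computed from a model, but the parameters of such a model differ between cells and change with age. Learning a protocol from repeated charging experiments~\cite{attia} avoids the model at the expense of time and battery life.

Taghavian, Andersson, and Johansson~\cite{source} proposed to do without both. Their controller uses the measurements from a single charge to learn the bang-ride protocol, which always applies the largest current that the constraints permit. They bounded the accumulated tracking error and applied the method to a pack of 100 thermally coupled cells. The appeal of this approach is that the bang-ride protocol is defined by measurable signals alone. Whenever it is optimal, nothing is lost in principle by not having a model.

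The optimality of bang-ride protocols has been studied for electrochemical and diffusion models~\cite{park,mannattil} and for monotone systems~\cite{drummond,selector,shi}. It holds, for instance, for linear systems with decreasing impulse responses~\cite{selector}. There are also counterexamples~\cite{selector,shi}, and temperature limits provide a natural one: heat is quadratic in the current, so a greedy start uses up the thermal headroom while delivering little charge. Charging under unknown thermal conditions has been investigated by simulation~\cite{wang}. To our knowledge, however, it has remained open how close \emph{any} model-free controller can come to the true optimum in this situation, and what such a controller should track.

In this paper, we answer both questions. Consider packs of $p$ cells whose minimum charging time is known up to a factor $\kappa$. We call the best worst-case ratio between the charging time of a safe model-free controller and the minimum charging time the \emph{price} of model-free charging. For a fixed bound on the spread of the thermal rates, we prove that the price equals
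\begin{equation}\label{eqn:main}
\tfrac14\ln(p\kappa)+O(\ln\ln(p\kappa)),\qquad p\kappa\to\infty .
\end{equation}
The lower bound holds even for randomized controllers that identify perfectly everything they have encountered. The upper bound is attained without any identification. It suffices to replace the $p$ temperature constraints by one bound on an exponentially weighted sum of the heating rates, and to apply bang-ride control to the modified problem. The logarithmic order persists with temperature-dependent resistances and polarization heat. In contrast, ordinary bang-ride control has an unbounded ratio already for one cell, and a selector among identical per-cell rate limiters loses a factor of at least $\sqrt p/4$.

Several of our tools come from online algorithms. Exponential weights give logarithmic ratios in online load balancing and packing~\cite{aspnes,mixed}, and an insulated pack without voltage constraints is close to that setting. Our lower bound combines the random elimination of~\cite{anr} with the unknown stopping point of one-way trading~\cite{trading}. Exponential sums are also used to compose control barrier functions~\cite{molnar}, there for the purpose of safety. Temperature-aware speed scaling~\cite{bkp} concerns one processor with a known power function, and other limits of safe adaptation are given in~\cite{saligrama}. The difficulty specific to charging is that heat generation depends on the state of charge, whereas cooling and relaxation take place in time. The controller and the optimal protocol therefore meet the same resistances on different clocks. We compare them at equal states of charge, with a storage function that absorbs the unknown dynamics and preserves the sharp constant.

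Section~\ref{sec:problem} states the problem. Section~\ref{sec:method} presents the controller and proves the upper and lower bounds. Section~\ref{sec:examples} treats bang-ride and selector control in two examples, and Section~\ref{sec:conclusion} discusses the remaining questions.

\section{FAST CHARGING AND TEMPERATURE CONSTRAINTS}\label{sec:problem}
Consider $p$ cells in series, described in continuous time by
\begin{subequations}\label{eqn:system}
\begin{align}
\dot s&=u,\\
\dot w_l&=-b_lw_l+u, && l=1,\dots,n,\\
\dot x_i&=P_i+F_i(x), && i=1,\dots,p,\\
y_j&=h_j(s,w,u), && j=1,\dots,m,
\end{align}
\end{subequations}
with zero initial states and
\begin{equation}\label{eqn:heat}
\begin{aligned}
P_i&=R_i(s)u^2,\\
F_i(x)&=-a_ix_i+\textstyle\sum_{j}k_{ij}(x_j-x_i).
\end{aligned}
\end{equation}
Here $u$ is the current and $s$ is the delivered charge, scaled so that the target is $s=1$. The states $w_l$, with $b_l>0$, represent RC links or diffusion modes, and the outputs $y_j$ are voltages or other electrical quantities. The state $x_i$ is the temperature of cell $i$ above ambient, scaled so that its limit is one. The constants $a_i\ge0$ and $k_{ij}\ge0$ describe cooling and heat exchange. The scaled resistances $R_i\ge0$ are piecewise continuous and right-continuous, but otherwise arbitrary. The fast-charging problem is
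\begin{equation}\label{eqn:optimization}
\begin{array}{rl}
\underset{u}{\text{minimize}} & T\\
\text{subject to} & s(T)=1,\quad 0\le u\le\umax,\\
& y_j\le\bar y_j,\quad x_i\le1\quad\text{on }[0,T]
\end{array}
\end{equation}
over Borel measurable currents. We denote its infimum by $T^\star$. All states are nonnegative, and $w_l\le s\le1$.

\begin{assumption}\label{ass:h}
Each $h_j$ is continuously differentiable, with $\partial h_j/\partial u>0$, $\partial h_j/\partial w_l\ge0$, and $h_j(0,0,0)<\bar y_j$.
\end{assumption}

No condition is placed on how $h_j$ varies with $s$. The prior knowledge about the pack consists of a time scale $\tau>0$ and two numbers $\kappa,\chi\ge1$.

\begin{assumption}\label{ass:thermal}
There is an unknown $\ab\in[0,1/\tau]$ such that, for all $i$,
$$
a_i\ge \ab/\chi,\quad a_i+\textstyle\sum_jk_{ij}\le\ab,\quad \sum_jk_{ji}\le\ab .
$$
\end{assumption}

Thus $\tau$ is a lower bound on the thermal time constants of the cells, and $\chi$ bounds the spread of the thermal rates. The ring of cells in~\cite{source}, with cooling rate $a$ and couplings $k_1,k_2$, has $\chi=1+(k_1+k_2)/a$ for every $p$. We call a pack \emph{insulated} if $\ab=0$.

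Let $\mathcal B$ be the class of all packs of $p$ cells that satisfy both assumptions and $T^\star\le\kappa\tau$. The numbers $n,m\ge0$ and the limits $\umax,\bar y_j$ are arbitrary. A \emph{model-free} controller knows $p,\tau,\kappa,\chi$ and the limits, and otherwise acts only on measurements of $u,y,x$, and $\dot x$. As in constant-voltage charging, it may hold a measured signal at a set point. It \emph{achieves the ratio} $r$ if, on every pack in $\mathcal B$, it satisfies the constraints in (\ref{eqn:optimization}) and reaches $s=1$ at a time
\begin{equation}\label{eqn:ratio}
T\le r\max\{T^\star,\tau\}.
\end{equation}
The price $\mathcal P(p,\kappa,\chi)$ is the infimum of the achievable ratios.

\section{MODEL-FREE CHARGING}\label{sec:method}

\subsection{Constraint aggregation}
Choose $\rho$ and define the weight function $\Psi$ so that
\begin{equation}\label{eqn:rho}
\rho\ge14,\quad e^\rho\ge p\kappa\rho^{4\chi+3},\quad
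\Psi(\xi)=\frac{\tau e^{\rho\xi}}{p\rho^{4\chi+2}} .
\end{equation}
With $[\xi]_+=\max\{\xi,0\}$, we replace the current bound and all the temperature constraints by
\begin{equation}\label{eqn:aggregate}
y_0=\frac{u}{\umax}+\sum_{i=1}^p\theta_i\le\bar y_0=1,\quad
\theta_i=\Bigl[\frac{\mathrm d}{\mathrm dt}\Psi(x_i)\Bigr]_+ .
\end{equation}
The cells thus share one budget for warming up, of which a hot cell consumes exponentially more than a cold one. The signal $y_0$ is computed from the measured current and temperatures. For a fixed state it is continuous and strictly increasing in $u$, like the other outputs.

\subsection{Constraint riding}
For $j=0,\dots,m$, let $K_j$ be the largest $u\in[0,\umax]$ for which $y_j\le\bar y_j$ at the present state, and let $K_j=0$ if there is none. We apply
\begin{equation}\label{eqn:law}
u=\min\{K_0,K_1,\dots,K_m\}.
\end{equation}
Algorithm~\ref{alg} describes the same law in terms of measurements. By strict monotonicity, each $K_j$ is continuous in the state between the jumps of the resistances. Since $s$ is nondecreasing, Peano's theorem applied piece by piece gives a closed-loop solution. Our results hold for every such solution. The law has two properties:
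\begin{itemize}
\item[(i)] if $u>0$, then $y_j\le\bar y_j$ for all $j\ge0$;
\item[(ii)] at every time, $y_j\ge\bar y_j$ for some $j\ge0$.
\end{itemize}
For (ii), note that $u=\umax$ implies $y_0\ge1$.

\begin{algorithm}
\caption{Aggregated bang-ride control}\label{alg}
\begin{algorithmic}[1]
\Require $p,\tau,\kappa,\chi,\umax,\bar y_1,\dots,\bar y_m$
\State Choose $\rho$ and $\Psi$ as in (\ref{eqn:rho}).
\While{$s<1$}
\State Measure $y_1,\dots,y_m$ and form $y_0$ from (\ref{eqn:aggregate}).
\State Hold $\min_{j\ge0}(\bar y_j-y_j)$ at zero by adjusting $u$. Use $u=0$ if this minimum is negative at zero current.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:safe}
Under Algorithm~\ref{alg}, $y_j\le\bar y_j$ holds at all times for $j\ge1$, with equality only if $u>0$. Moreover, $x_i(t)\le1$ for all $i$ and all $t\le(\rho-1)\kappa\tau$.
\end{lemma}
\begin{proof}
Let $\phi=\bar y_j-h_j(s,w,0)$, so that $\phi(0)>0$. As long as $\phi>0$, the law (\ref{eqn:law}) gives $h_j(s,w,u)\le\bar y_j$. By Assumption~\ref{ass:h} and compactness, this implies $u\le C_1\phi$ for a constant $C_1$. The relaxation terms $-b_lw_l$ can only increase $\phi$, so $\dot\phi\ge-C_2u\ge-C_1C_2\phi$ for a constant $C_2>0$. Hence $\phi$ stays positive, which proves the first claim.

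If $u>0$, then $\theta_i\le1$ for all $i$ by (i). If $u=0$, then $P_i=0$, and $F_i(x)\le0$ for every hottest cell. Therefore $\max_i\Psi(x_i(t))\le\Psi(0)+t$. The second claim follows from $\Psi(0)\le\tau$ and $\Psi(1)\ge\rho\kappa\tau$.
\end{proof}

\subsection{Charging-time analysis}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:h} and~\ref{ass:thermal} hold and let $T^\star\le\kappa\tau$. Then Algorithm~\ref{alg} satisfies all the constraints in (\ref{eqn:optimization}) and completes the charge at a time
\begin{equation}\label{eqn:upper}
T\le\Bigl(\frac\rho4+5\Bigr)\max\{T^\star,\tau\}.
\end{equation}
\end{theorem}

For the proof, fix any feasible protocol $u^\circ$, called the reference, with states $s^\circ,w^\circ,x^\circ$ and charging time $T^\circ$. Fix also a finite $T_1<T$, where $T=\infty$ is not yet excluded.

We first synchronize the two charges. The first time $c$ at which $s^\circ(c)=s(t)$ is a nondecreasing function of $t\in[0,T_1]$. Fill in the jumps of its graph and parametrize the resulting curve by $\lambda=t+c\in[0,\lambda_1]$. This gives nondecreasing Lipschitz clocks $t(\lambda)$ and $c(\lambda)$ that start at zero and satisfy
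$$
s(t(\lambda))=s^\circ(c(\lambda)),\quad t(\lambda_1)=T_1,\quad c(\lambda_1)\le T^\circ .
$$
From now on, closed-loop signals are evaluated at $t(\lambda)$ and reference signals at $c(\lambda)$. A prime denotes $\mathrm d/\mathrm d\lambda$, and relations between derivatives hold almost everywhere. In particular,
\begin{equation}\label{eqn:sync}
t'+c'=1,\qquad s'=ut'=u^\circ c' .
\end{equation}
Where $t'>0$, we put $\sigma=c'/t'$, so that $u=\sigma u^\circ$, and we write $\dot f=f'/t'$ for any Lipschitz function $f$ of $\lambda$. Elsewhere we put $\sigma=0$.

Let $E$ be the set of times in $[0,T_1]$ at which $y_j=\bar y_j$ for some $j\ge1$, and let $|E|$ be its measure. The following lemma uses the argument of Riesz's rising sun lemma. It is a nonlinear relative of~\cite[Theorem~3]{selector}.

\begin{lemma}\label{lem:electrical}
$|E|\le T^\circ$.
\end{lemma}
\begin{proof}
Let $N(\lambda)=\max_{\mu\le\lambda}(t(\mu)-c(\mu))$, and let $G$ be the set where $N=t-c$. Then $N'=0$ outside $G$ and $N'=t'-c'$ on $G$. For $\lambda\in G$ and $\mu\le\lambda$ we have $t(\lambda)-t(\mu)\ge c(\lambda)-c(\mu)$, and so
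\begin{align*}
w_l&=\int_0^\lambda e^{-b_l(t(\lambda)-t(\mu))}s'(\mu)\dd\mu\\
&\le\int_0^\lambda e^{-b_l(c(\lambda)-c(\mu))}s'(\mu)\dd\mu=w_l^\circ .
\end{align*}
If in addition $t(\lambda)\in E$, then for some $j$,
\begin{equation}\label{eqn:compare}
h_j(s,w^\circ,u^\circ)\le\bar y_j=y_j\le h_j(s,w^\circ,u).
\end{equation}
Hence $u^\circ\le u$. Since $u>0$ by Lemma~\ref{lem:safe}, (\ref{eqn:sync}) gives $t'\le c'$. In all cases, therefore, $N'\le(1-\one_E)t'$. Integration yields $T_1-T^\circ\le N(\lambda_1)\le T_1-|E|$.
\end{proof}

The next lemma is the main estimate. For Theorem~\ref{thm:upper}, $z_i$ will be the reference temperature, $Q_i$ the reference heat per unit of controller time, and $\sh=\sigma$. The additional generality is used in Section~\ref{sec:general}.

\begin{lemma}\label{lem:storage}
Let $z_i:[0,\lambda_1]\to[0,1]$ be Lipschitz, and let $Q_i\ge0$ and $\sh\ge\sigma$ be measurable, with
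\begin{equation}\label{eqn:z}
z_i'\ge Q_it'-\ab z_ic' .
\end{equation}
Suppose that almost everywhere on $\{t'>0\}$, either $P_i\le\sh Q_i$ for all $i$, or $\sh\ge1$. If
$$
\hat T\ge\max\Bigl\{\tau,\ |E|,\ T^\circ+\int_0^{\lambda_1}(\sh-\sigma)t'\dd\lambda\Bigr\},
$$
then $T_1\le(\rho/4+5)\hat T$.
\end{lemma}
\begin{proof}
Put
$$
M=\frac\rho4+2,\quad \delta=\frac M{\rho^2},\quad g(z)=\frac{4M}{\rho z+4}-1 .
$$
Then $M+4\le\rho$. On $[0,1]$ the function $g$ is positive and decreasing. With $\bar g=-\mathrm dg/\mathrm dz$, direct calculation gives
\begin{equation}\label{eqn:g}
\begin{gathered}
\bar g=\frac{\rho(1+g)^2}{4M},\qquad 1+g\le M,\\
z\bar g\le1+g\le Mg .
\end{gathered}
\end{equation}
Write $\Psi_i=\Psi(x_i)$, $g_i=g(z_i)$, and $\bar g_i=\bar g(z_i)$, and define
$$
V_i=\Psi_ig_i,\quad V=\sum_iV_i,\quad \Omega=\int_0^V\frac{\mathrm dv}{1+2\ab v}.
$$
We claim that the storage function $\Omega$ satisfies
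\begin{equation}\label{eqn:dissipation}
1+\dot\Omega\le(M+1)\sh+\one_E+\delta\quad\text{where }t'>0 .
\end{equation}
At such points, (\ref{eqn:z}) and (\ref{eqn:g}) give
\begin{equation}\label{eqn:Vdot}
\dot V_i\le\rho V_i\dot x_i-\Psi_i\bar g_iQ_i+M\sh\ab V_i .
\end{equation}
Suppose first that $P_i>\sh Q_i$ for some $i$. Then $\sh\ge1$ and $u>0$, so $\sum_i\theta_i\le1$ by (i). Since $\rho V_i\dot x_i\le g_i\theta_i$, we get $\dot V\le M+M\sh\ab V\le M\sh(1+2\ab V)$, and (\ref{eqn:dissipation}) follows. In the next three steps we may thus assume that $P_i\le\sh Q_i$ for all $i$.

\emph{Step 1: Cells that cool too slowly have little weight.} Let $\gamma=2(\ln\rho)/\rho$ and $e_i=[F_i(x)+\gamma\ab]_+$. By Assumption~\ref{ass:thermal},
$$
e_i\le\frac{\ab}{\chi}[2\chi\gamma-x_i]_++\sum_jk_{ij}[x_j-\gamma-x_i]_+ .
$$
The inequality $\rho\Psi(\xi)[\zeta-\xi]_+\le\Psi(\zeta)$ holds for all real $\xi,\zeta$. Hence
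\begin{align*}
\sum_i\rho\Psi_ie_i&\le p\ab\Psi(2\chi\gamma)+\sum_{i,j}k_{ij}\Psi(x_j-\gamma)\\
&\le\rho^{-2}\Bigl(1+\ab\sum_j\Psi_j\Bigr),
\end{align*}
where we used $e^{\rho\gamma}=\rho^2$, $\ab\tau\le1$, and $\sum_ik_{ij}\le\ab$. Since $\Psi_j\le MV_j$ by (\ref{eqn:g}), and $M\le\rho$,
\begin{equation}\label{eqn:error}
M\sum_i\rho\Psi_ie_i\le\delta+\ab V .
\end{equation}

\emph{Step 2: An inequality for each cell.} Let $\nu_i=\dot x_i-e_i$, so that $\nu_i\le P_i-\gamma\ab$ and $\theta_i\le\rho\Psi_i([\nu_i]_++e_i)$. By (\ref{eqn:Vdot}) and $1+g_i\le M$,
\begin{equation}\label{eqn:cell}
\theta_i+\dot V_i\le H_i+M\rho\Psi_ie_i+M\sh\ab V_i,
\end{equation}
where $H_i=\rho\Psi_i([\nu_i]_++g_i\nu_i)-\Psi_i\bar g_iQ_i$. We show that
\begin{equation}\label{eqn:H}
H_i\le M\sh\rho\Psi_i[\nu_i]_++(M\sh-3)\ab V_i .
\end{equation}
If $\nu_i\le-3\ab/\rho$, then $H_i\le-3\ab V_i$, and (\ref{eqn:H}) holds. Otherwise, since $\rho\gamma\ge2\ln14>21/4$, we have $P_i>0$ and
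$$
\sh Q_i\ge P_i\ge\nu_i+\gamma\ab\ge[\nu_i]_++\frac{9\ab}{4\rho}.
$$
In particular $\sh>0$. With $X=1+g_i$, the identity in (\ref{eqn:g}) gives
$$
H_i\le\rho\Psi_i[\nu_i]_+\Bigl(X-\frac{X^2}{4M\sh}\Bigr)-\frac{9\ab\Psi_iX^2}{16M\sh}.
$$
Now (\ref{eqn:H}) follows from the elementary inequalities
$$
X-\frac{X^2}{4M\sh}\le M\sh,\quad X^2\ge4g_i,\quad \frac9{4M\sh}\ge3-M\sh .
$$

\emph{Step 3: Summation over the cells.} We have $\sum_i\rho\Psi_i[\nu_i]_+\le1$. Indeed, this follows from (i) when $u>0$, and all $\nu_i\le0$ when $u=0$. Summing (\ref{eqn:cell}) and using (\ref{eqn:error}) and (\ref{eqn:H}), we obtain
$$
\sum_i\theta_i+2\ab V+\dot V\le M\sh(1+2\ab V)+\delta .
$$
Outside $E$, property (ii) and Lemma~\ref{lem:safe} give $y_0\ge1$. As $u/\umax\le\sigma$, it follows that $\sum_i\theta_i\ge1-\sigma-\one_E$. Therefore
$$
1+2\ab V+\dot V\le M\sh(1+2\ab V)+\sigma+\one_E+\delta .
$$
Division by $1+2\ab V\ge1$ proves (\ref{eqn:dissipation}).

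\emph{Step 4: Integration.} Where $t'=0$, (\ref{eqn:z}) and (\ref{eqn:g}) give $V'\le M\ab Vc'$, and so $\Omega'\le Mc'$. Together with (\ref{eqn:dissipation}), this shows that almost everywhere
$$
t'+\Omega'\le(M+1)\bigl(c'+(\sh-\sigma)t'\bigr)+(\one_E+\delta)t' .
$$
We have $\Omega\ge0$ and $\Omega(0)\le Mp\Psi(0)\le\delta\tau$. Integrating over $[0,\lambda_1]$ gives $(1-\delta)T_1\le(M+2+\delta)\hat T$. Since $\delta(M+4)\le1$, we conclude that $T_1\le(M+3)\hat T$.
\end{proof}

\begin{proof}[Theorem~\ref{thm:upper}]
Take $z_i=x_i^\circ$, $Q_i=\sigma R_i(s)(u^\circ)^2$, and $\sh=\sigma$. Feasibility of the reference gives $z_i\in[0,1]$, and $F_i(x^\circ)\ge-\ab x_i^\circ$ gives (\ref{eqn:z}). Where $t'>0$, we have $u=\sigma u^\circ$ and hence $P_i=\sigma Q_i$. By Lemma~\ref{lem:electrical}, Lemma~\ref{lem:storage} applies with $\hat T=\max\{T^\circ,\tau\}$. Letting $T_1\uparrow T$ and taking the infimum over references proves (\ref{eqn:upper}). Thus $T\le(\rho/4+5)\kappa\tau\le(\rho-1)\kappa\tau$, and all constraints hold by Lemma~\ref{lem:safe}.
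\end{proof}

Algorithm~\ref{alg} uses the target only to stop, and the proof applies to any intermediate target. Hence $s((\rho/4+5)t)\ge s^\circ(t)$ for every feasible protocol and all $t\ge\tau$, if both charges are held at one after completion. The guarantee thus covers the whole charging curve, on which the objectives in~\cite{source} are based.

\subsection{Lower bound}
The measurements taken before $s$ reaches a level $q$ do not depend on the resistances beyond $q$. Every model-free controller is therefore \emph{non-anticipative}: if two packs differ only in the values of the $R_i$ on $[q,1]$, it applies the same current to both until $s$ reaches $q$. For a randomized controller, this is required for each value of the random seed. We use no other property, so the controller may be told all the remaining parameters. Let
$$
S_p=\sum_{j=1}^p\bigl(\sqrt j-\sqrt{j-1}\bigr)^2 .
$$

\begin{theorem}\label{thm:lower}
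Suppose that, on every pack in $\mathcal B$, a non-anticipative controller satisfies the constraints almost surely and satisfies (\ref{eqn:ratio}) in expectation. Then
\begin{equation}\label{eqn:lower}
r\ge S_p+\tfrac14\ln\bigl(1+(\kappa-1)S_p\bigr)\ge\tfrac14\ln(p\kappa)+\tfrac34 .
\end{equation}
\end{theorem}
\begin{proof}
Scale time so that $\tau=1$. We use insulated packs with $m=0$. A \emph{job} of size $\ell$ for cell $i$ is an interval $[q,q+\Delta)$ of charge on which $R_i=(\ell/\Delta)^2$ and all other resistances vanish. By the Cauchy--Schwarz inequality, passing through it in time $t$ raises $x_i$ by at least $\ell^2/t$, with equality for a constant current.

Consider a pack that consists of disjoint jobs, with total size $L_i$ for cell $i$, and has zero resistance elsewhere. Spending the time $\ell L_i$ on each job of size $\ell$ for cell $i$ keeps $x_i\le1$. Hence, if $\umax$ is large enough to allow these currents,
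\begin{equation}\label{eqn:offline}
T^\star\le\textstyle\sum_iL_i^2+1/\umax .
\end{equation}

\emph{Step 1: A random family of packs.} Fix $\zeta\in(0,1/2)$ and put
$$
\alpha_j=\sqrt{(1-\zeta)/S_p}\,\bigl(\sqrt j-\sqrt{j-1}\bigr),\quad j=1,\dots,p,
$$
with $\alpha_{p+1}=0$ and $\ell_j=\alpha_j-\alpha_{j+1}>0$. Divide $[0,1/2)$ into $p(p+1)/2$ equal intervals and group them into consecutive rounds $j=p,p-1,\dots,1$, where round $j$ has $j$ intervals. Initially all cells are active. In round $j$, each of the $j$ active cells receives a job of size $\ell_j$, in the order of their indices. After each round $j\ge2$, a uniformly random active cell becomes inactive. Its total size is $\alpha_j$. The last cell has total size $\alpha_1$ after round $1$.

Let $\bar A=(\alpha_1^2+\kappa-1)^{1/2}$. On $[1/2,1)$, give the last cell a job of size $\bar A-\alpha_1$. For $A\in[\alpha_1,\bar A]$, \emph{pack $A$} is obtained by cutting this job off at the charge $q(A)$ where the total size of the last cell reaches $A$. If $\kappa=1$, there is no such job and $q(\alpha_1)=1/2$. Choose one $\umax\ge1/\zeta$ so large that (\ref{eqn:offline}) holds for all these packs. Since $\sum_j\alpha_j^2=1-\zeta$, pack $A$ has
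$$
\max\{T^\star,1\}\le1+A^2-\alpha_1^2\le\kappa
$$
and belongs to $\mathcal B$.

Run the controller on pack $\bar A$. Let $\bar t(A)$ be the expected time at which it reaches $q(A)$, where the expectation is over the pack and the seed. By non-anticipation, this time is the same on pack $A$. Therefore
\begin{equation}\label{eqn:budget}
\bar t(A)\le r(1+A^2-\alpha_1^2).
\end{equation}

\emph{Step 2: The temperature of the last cell.} The times spent on the jobs of round $j$ are determined by the seed and the active sets of rounds $p,\dots,j$. Given these, the last cell is uniformly distributed over the $j$ active cells. If round $j$ has expected duration $t_j$, the expected time spent on the job of the last cell is thus $t_j/j$. By Jensen's inequality, its expected temperature rise in that round is at least $j\ell_j^2/t_j$. Summation by parts gives $\sum_j\sqrt j\,\ell_j=\alpha_1S_p$, so by the Cauchy--Schwarz inequality,
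$$
\sum_{j=1}^p\frac{j\ell_j^2}{t_j}\ge\frac{(\alpha_1S_p)^2}{\bar t(\alpha_1)} .
$$
Take a partition $\alpha_1=A_0<\dots<A_N=\bar A$, with $N=0$ if $\kappa=1$. Put $X_0=\alpha_1S_p$, $D_0=1$, $\Delta_0=\bar t(A_0)$, and, for $k\ge1$,
\begin{gather*}
X_k=A_k-A_{k-1},\qquad D_k=A_k^2-A_{k-1}^2,\\
\Delta_k=\bar t(A_k)-\bar t(A_{k-1}).
\end{gather*}
The $k$-th part of the final job raises the expected temperature of the last cell by at least $X_k^2/\Delta_k$. Safety and (\ref{eqn:budget}) now give
\begin{equation}\label{eqn:two}
\sum_{k=0}^N\frac{X_k^2}{\Delta_k}\le1,\qquad
\sum_{k=0}^K\Delta_k\le r\sum_{k=0}^KD_k
\end{equation}
for all $K\le N$.

\emph{Step 3: Combining the inequalities.} Let $\mu_k=X_k/D_k$. Then $\mu_0=(1-\zeta)/\alpha_1$ and $\mu_k=1/(A_k+A_{k-1})$ for $k\ge1$, so the sequence is decreasing. Summation by parts in the second inequality of (\ref{eqn:two}) gives $\sum_k\mu_k^2\Delta_k\le r\sum_k\mu_k^2D_k$. By the first inequality and Cauchy--Schwarz,
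$$
\Bigl(\sum_k\mu_kX_k\Bigr)^2\le\sum_k\mu_k^2\Delta_k\le r\sum_k\mu_kX_k .
$$
Consequently,
$$
r\ge(1-\zeta)S_p+\sum_{k=1}^N\frac{A_k-A_{k-1}}{A_k+A_{k-1}} .
$$
As the partition is refined, the sum tends to $\frac12\ln(\bar A/\alpha_1)$. Letting $\zeta\to0$ proves the first inequality in (\ref{eqn:lower}). The second follows from $S_p\ge1$ and $S_p\ge1+\sum_{j=2}^p1/(4j)\ge\frac34+\frac14\ln p$.
\end{proof}

The two theorems match. Let $Y=2\chi+\ln(p\kappa)$. The choice $\rho=\ln(p\kappa)+60\chi\ln Y$ satisfies (\ref{eqn:rho}), because $\rho\le61Y^2\le Y^8$ and $4\chi+3\le7\chi$. Therefore
$$
\tfrac34\le\mathcal P(p,\kappa,\chi)-\tfrac14\ln(p\kappa)\le5+15\chi\ln Y,
$$
which proves (\ref{eqn:main}). We have not optimized the lower-order term, and it matters for packs of moderate size. For $p=100$, $\kappa=10$, and $\chi=1$, the value $\rho=31$ is admissible, and the two theorems place the price between about $2.9$ and $12.75$.

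\subsection{Polarization heat and temperature dependence}\label{sec:general}
In the equivalent-circuit models of~\cite{source}, the voltages across the RC links also contribute to the heat. In real cells, the ohmic resistances moreover depend on temperature. The same controller handles both effects at the cost of a constant factor.

Let $P_i$ and $y_j$ now be functions of $(s,w,x,u)$ that are continuous apart from finitely many jumps in $s$, as before. Let $P_i$ be nondecreasing and $y_j$ strictly increasing in $u$. Suppose that, for some $\beta\ge1$ and $\eta>0$,
\begin{equation}\label{eqn:general}
\begin{gathered}
P_i^0\le P_i\le\beta P_i^0,\quad P_i^0=R_i(s)u^2+u\textstyle\sum_l\eta_{il}w_l,\\
h_j(s,w,u)\le y_j\le h_j(s,w,\beta u),
\end{gathered}
\end{equation}
where $\eta_{il}\ge0$ and $\sum_l\eta_{il}\le\eta$.

\begin{theorem}\label{thm:general}
Let (\ref{eqn:general}) hold, and let the rates $b_l$ lie in the union of $J$ intervals $[B_k,2B_k]$. Then Theorem~\ref{thm:upper} holds with $T^\star$ replaced, in both its hypothesis and its conclusion, by
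$$
T^\dagger=\beta\Bigl((12J+2)T^\star+3\ln(1+\eta)\sum_{k=1}^J\frac1{B_k}\Bigr).
$$
\end{theorem}
\begin{proof}
At $u=0$ we still have $P_i=0$ and $y_j=h_j(s,w,0)$. Since also $h_j\le y_j$, the proofs of Lemmas~\ref{lem:safe} and~\ref{lem:storage} are unchanged. In Lemma~\ref{lem:electrical}, the right side of (\ref{eqn:compare}) becomes $h_j(s,w^\circ,\beta u)$. This gives $t'\le\beta c'$ at the points considered there. Hence $N'\le(1-\one_E/\beta)t'$ and $|E|\le\beta T^\circ$.

For each $k$, define $v_k$ and $v_k^\circ$, starting from zero, by
$$
v_k'=s'-B_kv_kt',\qquad (v_k^\circ)'=s'-2B_kv_k^\circ c' .
$$
Put $W_k=v_k^\circ+1/\eta$ and $f_k=v_k/(v_k+W_k)$. If $b_l\in[B_k,2B_k]$, then $w_l\le v_k$ and $w_l^\circ\ge v_k^\circ$, so
\begin{equation}\label{eqn:modes}
w_l\le(v_k/W_k)(w_l^\circ+1/\eta).
\end{equation}
The function $\Theta=\ln(v_k+W_k)-2\ln W_k$ satisfies
\begin{align*}
\Theta'&\le\frac{2s'-B_kv_kt'}{v_k+W_k}-\frac{2s'-4B_kv_k^\circ c'}{W_k}\\
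&\le-B_kf_kt'+4B_kc' .
\end{align*}
Moreover, $\Theta(0)=\ln\eta$ and $\Theta\ge-\ln W_k\ge-\ln(1+1/\eta)$. Thus
\begin{equation}\label{eqn:f}
\int_0^{\lambda_1}f_kt'\dd\lambda\le4T^\circ+\frac{\ln(1+\eta)}{B_k}.
\end{equation}

We apply Lemma~\ref{lem:storage} with $z_i=(x_i^\circ+s)/2$ and
\begin{align*}
Q_i&=\tfrac12\Bigl(\sigma R_i(s)(u^\circ)^2+u\sum_l\eta_{il}(w_l^\circ+1/\eta)\Bigr),\\
\sh&=\beta\Bigl(2\sigma+3\sum_kf_k\Bigr).
\end{align*}
Inequality (\ref{eqn:z}) follows from the lower bound on the reference heat in (\ref{eqn:general}) and from $\sum_l\eta_{il}/\eta\le1$. Where $t'>0$, (\ref{eqn:general}) and (\ref{eqn:modes}) give
$$
P_i\le2\beta\max\{\sigma,v_1/W_1,\dots,v_J/W_J\}\,Q_i .
$$
If $v_k/W_k\le1/2$ for all $k$, then $2v_k/W_k\le3f_k$, and so $P_i\le\sh Q_i$. Otherwise some $f_k>1/3$, and $\sh\ge1$. By (\ref{eqn:f}) and $\int\sigma t'\dd\lambda\le T^\circ$, we may take $\hat T$ to be the larger of $\tau$ and the expression $T^\dagger$ with $T^\circ$ in place of $T^\star$. The proof ends as that of Theorem~\ref{thm:upper}.
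\end{proof}

A pack in which each cell has two RC links, with parameters that vary slightly between the cells, has $J=2$ regardless of $p$. Suppose that $J,\beta,\chi$ are fixed and that $\ln(1+\eta)/B_k=O(\tau)$. Then Algorithm~\ref{alg}, run with $\kappa$ enlarged by a constant factor, achieves a ratio $O(\ln(p\kappa))$. The packs of Theorem~\ref{thm:lower} are special cases of (\ref{eqn:general}), so this order is again optimal.

\section{EXAMPLES}\label{sec:examples}
We compare Algorithm~\ref{alg} with two simpler strategies on examples that can be solved by hand. In both, $\tau=\kappa=\chi=1$ and $m=0$.

\subsection{Single cell}
Let $\dot x=u^2-ax$, with $a\in(0,1]$ and $\umax=2$. The current $u=1$ is feasible, so $T^\star\le1$. The ideal bang-ride protocol applies $u=2$ until $x=1$. Since $\dot x\ge3$ in this phase, it ends with $s\le2/3$. The protocol then rides the temperature limit with $u=\sqrt a$. Its charging time is therefore at least $1/(3\sqrt a)$, which is unbounded as $a\to0$. Perfect tracking of the bang-ride protocol thus gives no guarantee relative to the optimum, even for a constant resistance. Algorithm~\ref{alg} with $\rho=22$ needs at most the time $10.5$ for every $a$.

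\subsection{Pack}
A natural remedy is to slow each cell down as it approaches its limit, by imposing $\dot x_i\le\varphi(x_i)$ for a continuous nonincreasing $\varphi\ge0$, and to select the largest current that all cells allow. This includes the usual control barrier conditions~\cite{ames}, and it keeps the selector structure of~\cite{source,li}.

Take an insulated pack with $\umax=3$ and $R_i=1$ on $[0,1/2)$ for all $i$. Divide $[1/2,1)$ into $p$ equal intervals, and let $R_i=p$ on the $i$-th interval and $R_i=0$ on the others. Again $u=1$ is feasible, so $T^\star\le1$.

Suppose that the selector completes the charge safely. On the first half, all cells have the same temperature and the current is nonincreasing. At $s=1/2$ this temperature is $\xi=\int_0^{1/2}u\dd s\le1$. Hence the current has fallen to at most $2$, which is below $\umax$, and so $\varphi(\xi)\le4$. On the second half we then have $pu^2\le4$, and the charge takes at least the time $\sqrt p/4$. For every $\varphi$, the selector therefore either overheats the pack or loses this factor, whereas Algorithm~\ref{alg} loses at most $(\frac14+o(1))\ln p$. This is why (\ref{eqn:aggregate}) takes a sum over the cells and not a maximum.

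\section{CONCLUSION}\label{sec:conclusion}
With temperature constraints, no model-free controller can guarantee near-optimal charging in a single charge. For packs with Joule heating, the unavoidable loss is the factor $(\frac14+o(1))\ln(p\kappa)$, and bang-ride control of one aggregated constraint attains it. The result identifies a signal that model-free tracking schemes such as~\cite{source} can ride in order to compete with the true optimum.

Our upper bounds assume exact measurements and ideal riding in continuous time, and the design of a sampled inner loop for noisy data is a separate problem. The lower bound uses resistances that vary strongly with the state of charge and between cells. It would be useful to know how the price decreases when this variation is bounded in advance. It also remains open whether the dependence on $\chi$ can be removed, and what the price is under the constraints on temperature differences considered in~\cite{source}, which are not monotone in the current.

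\end{document}
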